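# Agent Tempo versus Adversary Tempo: The Matrix–Vector Complexity of Online Eigenvector Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online eigenvector learning, a learner plays unit vectors against $n\times n$ loss matrices for $T$ rounds. Hazan, Kale and Warmuth asked whether optimal regret is attainable in $O(n^2)$ time per round, the cost of a few matrix–vector products. Against an adaptive adversary, the best known algorithms use $\widetilde O(T^{1/4})$ products per round. We determine how many products are needed. Suppose that the learner completes $m$ products per round and the adversary needs $D$ rounds to react to a play. We show that the minimax regret is of order
$$\sqrt{T\log n}+\frac{\min\{T,\;n/m\}}{(mD)^2},$$
capped at $T$, up to a factor $O(\log^2(nT))$ in the budget $m$. For the usual adaptive adversary ($D=1$), optimal regret therefore costs $\widetilde\Theta(1+\min\{T^{1/4},n^{1/3}T^{-1/6}\})$ products per round. The existing algorithms are optimal up to $T=n^{4/5}$, ours is polynomially cheaper for polynomially longer horizons, and the worst case over horizons is $\widetilde\Theta(n^{1/5})$. The algorithm trains each direction ahead of time with the help of an outdated model of the losses. The lower bound follows a log-determinant potential along adaptive queries to a singular Wishart matrix.

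## 1 Introduction

Online learning usually lets the learner finish its computation before the next round starts. For matrix problems this is a substantial assumption. Matrix multiplicative weights attains the optimal regret $O(\sqrt{T\log n})$ for online eigenvector learning, also called online variance minimization, but it diagonalizes a matrix in every round [2]. Hazan, Kale and Warmuth [3] asked whether $O(n^2)$ time per round is enough.

Most progress on their question has come from algorithms that access the losses through matrix–vector products. Allen-Zhu and Li [4] and Carmon et al. [5] use $\widetilde O(T^{1/4})$ products per round and allow an adaptive adversary. A recent preprint [6] obtains nearly optimal regret with one product per round in the oblivious setting. To our knowledge, it has remained open whether adaptivity forces a polynomial number of products, and what regret is possible with a given number.

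A heuristic example shows what to expect. The environment holds a matrix with a large null space, and it also penalizes each direction that it has seen the learner play. With $s$ Lanczos steps, the learner finds a new direction of loss about $s^{-2}$. This direction is useful until the environment reacts, $D$ rounds later, and by then the next one must be ready. With $m$ products per round, this suggests $s=mD$ and a loss of $(mD)^{-2}$ per round. The difficulty ends after $n/m$ rounds, when the learner has read the whole matrix. Two questions remain. Can a learner share work among many directions? Can an environment prolong the difficulty by changing the matrix while it is being read? We prove that neither helps by more than logarithmic factors.

Our approach comes from the work of Lee et al. [1] on non-stationary reinforcement learning. They let the environment run on wall-clock time while the agent trains. Their agent prepares its next interaction using a model, and its training time balances the **agent tempo** against the **environment tempo**. Here these tempos are $m$ and $1/D$.

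Our algorithm, `Relay`, has two components: a future direction optimizer (Section 3) and a choice of training time (Section 4). We split its regret into a term caused by the movement of the environment and a term caused by limited training (Theorem 2). We bound the cost of training (Proposition 1) and then balance the two terms (Theorem 3). Finally, we show that no learner can strike a better balance (Proposition 2 and Theorem 4). Related work is in Appendix A and all proofs are in Appendix B.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $x\wedge y=\min\{x,y\}$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. We set $\ell=\log(4n)$ and $\Lambda=\log(4nT)$. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\Lambda$.

## 2 Problem statement: Two clocks

### 2.1 Variance minimization with a product budget

Fix integers $n\ge2$ and $T,m,D\ge1$. Round $t\in[T]$ has three steps.

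1. The learner plays a unit vector $x_t\in\mathbb R^n$.
2. The environment chooses a symmetric matrix $0\preceq L_t\preceq I$, and the learner incurs the loss $x_t^\top L_tx_t$.
3. The learner makes at most $m$ sequential queries. A query is a set $J\subseteq[t]$ and a vector $q$. Its answer is the product $\sum_{s\in J}L_sq$.

The learner may randomize. Its queries are private and are its only source of information. Other computation is not counted, and arithmetic is exact.

**Definition 1 (Reaction time).** The environment has reaction time $D$ if each $L_t$ is a function of $x_1,\dots,x_{t-D}$ and of the environment's own randomness.

The standard adaptive adversary has $D=1$, and the oblivious adversary has $D=T$.

### 2.2 Minimax regret

The regret is
$$\mathfrak R=\sum_{t=1}^Tx_t^\top L_tx_t-\lambda_{\min}\Big(\sum_{t=1}^TL_t\Big).$$
Let $\mathfrak R^*(m)$ be the infimum, over learners with budget $m$, of the supremum of $\mathbb E\,\mathfrak R$ over environments with reaction time $D$. Define
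$$\tau=T\wedge\frac nm,\qquad R=\sqrt{T\ell}+\frac{\tau}{(mD)^2}.$$

**Theorem 1 (Minimax regret).** There are universal constants $c,C>0$ such that, for all $n\ge2$ and $T,m,D\ge1$,
$$\mathfrak R^*(m)\ge c\,(T\wedge R)\qquad\text{and}\qquad \mathfrak R^*\big(\lceil Cm\Lambda^2\rceil\big)\le C\,(T\wedge R).$$

## 3 Future direction optimizer

`Relay` takes the integer $m$, a step size $\eta>0$ and an integer training time $d$. It divides time into intervals $\mathcal I_k=\{(k-1)d+1,\dots,kd\}\cap[T]$ and keeps separate accounts for the odd and even intervals:
$$E_k=\eta\sum_{t\in\mathcal I_k}L_t,\qquad Y_1=Y_2=0,\qquad Y_{k+2}=Y_k+E_k.$$
The matrix $Y_k$ is complete before $\mathcal I_{k-1}$ starts. One account can therefore train while the other plays.

Let $u_1,u_2,\dots$ be independent uniform unit vectors. The ideal direction for $\mathcal I_k$ is the rank-one sketch of [5]:
$$v_k^\circ=\frac{e^{-Y_k/2}u_k}{\|e^{-Y_k/2}u_k\|}.$$

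### 3.1 Model of the losses

Every $\lceil n/m\rceil$ rounds, the learner fixes the sets of past rounds that belong to the two accounts. It reads the columns of the two corresponding sums during the next $\lceil n/m\rceil$ rounds, using at most $2m$ products per round. The last completed reading is its model. The initial model is zero.

The model omits at most $T\wedge2\lceil n/m\rceil$ past rounds. At the start of $\mathcal I_{k-1}$, the learner thus knows a matrix $\widehat Y_k$ with
$$\widehat Y_k\preceq Y_k\preceq\widehat Y_k+bI,\qquad b=\eta\,\big(T\wedge2\lceil n/m\rceil\big).\tag{3.1}$$
The error $b$ can be polynomially large, so the learner uses the model only as a preconditioner.

### 3.2 Finding the future direction

Set $\rho=1/(nT^4)$. The learner maintains scalar estimates $\gamma_k$ of $\lambda_{\min}(Y_k)$, starting from $\gamma_1=\gamma_2=0$.

**(1) Train.** For $k\le2$, set $w_k=u_k$. For $k\ge3$, compute an approximation $w_k$ of $e^{-(Y_k-\gamma_kI)/2}u_k$ by the procedure of Lemma 3, spreading its queries evenly over $\mathcal I_{k-1}$. If the procedure is undefined or returns zero, set $w_k=u_k$. In every case, put
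$$v_k=\frac{w_k}{\|w_k\|},\qquad \gamma_{k+2}=\gamma_k-\log\frac{4\|w_k\|^2}{\rho}.\tag{3.2}$$

**(2) Interact.** In round $t\in\mathcal I_k$, play
$$x_t=\frac{v_k-z_t/2}{\|v_k-z_t/2\|},\qquad z_t=\eta\,(I-v_kv_k^\top)\sum_{s\in\mathcal I_k,\ s<t}L_sv_k.\tag{3.3}$$
This takes one product per round. The correction $z_t$ accounts for the losses that arrive after training has ended.

## 4 Time optimizer

### 4.1 Theoretical analysis

We begin by separating the two sources of regret.

**Theorem 2 (Regret of `Relay`).** If $d\le D$ and $\eta d\le1$, then $\mathbb E\,\mathfrak R\le\mathfrak R_I+\mathfrak R_{II}$, where
$$\mathfrak R_I=\frac{T}{2}\big(\eta+\eta^2d^2\big),\qquad \mathfrak R_{II}=\frac{2\ell}{\eta}+6T\max_k\mathbb E\|v_k-v_k^\circ\|.$$

The term $\mathfrak R_I$ pays for the movement of the environment and grows with $d$. The usual analysis of a play held fixed for $d$ rounds would give $\eta dT$ here. The correction (3.3) makes the dependence on $\eta d$ quadratic. The term $\mathfrak R_{II}$ is small when the learner can afford a large $\eta$, which requires longer training.

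#### 4.1.1 Analysis of $\mathfrak R_{II}$

Without a model, computing $v_k^\circ$ takes $\widetilde O(1+\sqrt{\eta T})$ products [5]. With the model, its age replaces $T$.

**Proposition 1 (Training cost).** If $\eta d\le1$, the training step can be implemented with $O\big(\Lambda^2\sqrt{1+\eta\tau/\ell}\big)$ products so that $\mathbb E\|v_k-v_k^\circ\|\le3/T$ for every $k$.

#### 4.1.2 Optimal tempo

By Proposition 1, a training time $d$ supports a step size with $\ell/\eta\approx\tau/(md)^2$. We choose the shortest training time that supports $\ell/\eta=R$.

**Theorem 3 (Optimal tempo).** Suppose that $R\le T/4$, and set
$$\eta=\frac{\ell}{R},\qquad d=\Big\lceil\frac1m\sqrt{\frac{\tau}{R}}\Big\rceil .$$
Then `Relay` makes $O(m\Lambda^2)$ queries in every round. Against every environment with reaction time $D$, it satisfies $\mathbb E\,\mathfrak R\le5R+18$.

### 4.2 A matching lower bound

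Balancing an upper bound does not show that the resulting tempo is the best one. For that, we need to limit how many nearly null directions an arbitrary query strategy can find. Each eigenvalue below $\lambda$ in the queried subspace contributes at least $\log 2$ to the quantity $Z$ below.

**Proposition 2 (Log-determinant bound).** Let $W=X^\top X$, where $X\in\mathbb R^{(n-r)\times n}$ has independent standard Gaussian entries. Let $V=[q_1,\dots,q_Q]$ have orthonormal columns, where each $q_{j+1}$ is a function of $Wq_1,\dots,Wq_j$. If $Q+r+1\le n/2$, then for every $\lambda>0$,
$$Z:=\log\frac{\det(V^\top WV+\lambda I)}{\det(V^\top WV)}\qquad\text{satisfies}\qquad \mathbb EZ\le2Q\Big(\sqrt{\frac\lambda n}+\frac{r+1}{n}\Big).$$

The bound holds until $Q$ is a constant fraction of $n$. This range is what gives the correct dependence on the dimension.

**Theorem 4 (Lower bound).** Let $K\ge1$ be an integer with $KD\le T$ and $128\,mDK\le n$. There is a randomized environment with reaction time $D$, in which the best unit vector has total loss zero, with the following property. Every learner that makes at most $mDK$ queries during the first $KD$ rounds has
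$$\mathbb E\,\mathfrak R\ge2^{-21}\frac{KD}{(mD)^2}.$$
This remains true if a query $q$ in round $t$ returns all of $L_1q,\dots,L_tq$.

## 5 Discussions

### 5.1 Comparison with existing budgets

**Corollary 1 (Budget for optimal regret).** Let
$$m^\star=1+\min\Big\{\frac{(T/\ell)^{1/4}}{D},\ \Big(\frac{n}{D^2\sqrt{T\ell}}\Big)^{1/3}\Big\}.$$
A budget of $O(m^\star\Lambda^2)$ suffices for expected regret $O(\sqrt{T\ell})$. For every $A\ge1$, expected regret at most $A\sqrt{T\ell}$ requires $m=\Omega(m^\star/\sqrt A)$.

For $D=1$, the products per round compare as follows, up to logarithmic factors. The earlier bound $n$ comes from reading every loss matrix in full.

| Horizon | Best earlier upper bound [4, 5] | Necessary and sufficient |
|---|---|---|
| $T\le n^{4/5}$ | $T^{1/4}$ | $T^{1/4}$ |
| $n^{4/5}\le T\le n^2$ | $T^{1/4}$ | $n^{1/3}T^{-1/6}$ |
| $T\ge n^2$ | $T^{1/4}\wedge n$ | $1$ |

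The required budget is not monotone in the horizon, and it peaks at $n^{1/5}$. Adaptivity also stops mattering quickly: once $D\ge T^{1/4}\wedge n^{1/2}T^{-1/4}$, a polylogarithmic budget is enough.

Theorem 4 restricts only the total number of queries. Taking $D=1$ and $K=T$ shows that optimal regret needs $\widetilde\Omega(T^{5/4})$ products in total when $n\ge128\,T^{5/4}$, however they are scheduled. This matches [4, 5].

### 5.2 Scope of the model

The upper bound does not hide expensive computation. Suppose that the losses are given as dense matrices. Tridiagonalizing each model takes $O(n^3)$ operations once every $\lceil n/m\rceil$ rounds, and each preconditioner solve then takes $O(n^2)$. Given the coefficients of the polynomials in Lemma 3, `Relay` uses $O(mn^2\Lambda^2)$ amortized arithmetic operations per round.

The lower bound concerns matrix–vector products. It answers the question of [3] negatively for adaptive adversaries in that model. It does not bound the running time of algorithms that read entries directly or use fast matrix multiplication.

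## 6 Conclusion

We determined the minimax regret of online eigenvector learning as a function of the dimension, the horizon, the learner's product budget and the adversary's reaction time. Treating training time as a decision variable, as in [1], gives an algorithm that is optimal up to a factor $O(\log^2(nT))$ in the budget.

Two questions remain. One is to remove this factor, which would also determine the regret at constant budgets. The other is the case $T>n^{4/5}$ when the learner may spend its whole budget for the horizon at any time.

## Appendix A. Related Works

**Efficient online eigenvector learning.** Perturbed-leader methods replace the eigendecomposition by a leading-eigenvector computation, and their regret bounds grow polynomially with $n$ [7, 8]. The sketches of [4, 5] have only logarithmic dependence on $n$. Both $v_k^\circ$ and the potential $\Phi$ below are due to [5], and retuning that algorithm already gives regret $\widetilde O(\sqrt T+T/m^2)$. Our additions are the term $n/m^3$, the dependence on $D$, and the lower bound. In view of [6], we claim no novelty for the oblivious endpoint.

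**Query lower bounds.** Simchowitz, El Alaoui and Recht [9] show that finding an $r$-dimensional leading eigenspace takes $\Omega(r\log n/\sqrt{\mathrm{gap}})$ products when $n$ is at least a polynomial in $r$ and $1/\mathrm{gap}$. Braverman et al. [10] allow linearly many queries for a single eigenvalue. They use the fact that the Schur complement of a Wishart matrix remains Wishart after adaptive queries. Proposition 2 starts from their observation and adds a trace recursion that counts many directions at once.

**Algorithmic tools.** Interleaving learners to absorb a delay is due to Weinberger and Ordentlich [11]. Reducing a matrix exponential to linear solves follows [12, 13]. Reusing an outdated matrix as a preconditioner is standard in inverse maintenance [14]. The update (3.3) is a linearized form of Oja's rule [15].

## Appendix B. Proof of Theoretical Analysis

### B.1 Preliminaries

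We use the following known facts.

**(F1)** For a uniform unit vector $u$ and a fixed unit vector $e$, we have $\mathbb E\log\langle u,e\rangle^2\ge-\ell$ [5]. We also have the standard bound $\mathbb P(\langle u,e\rangle^2<\rho)\le\sqrt{n\rho}$.

**(F2)** For symmetric $A$ and $B$, the vector of eigenvalues of $A+B$ is majorized by the vector of logarithms of the eigenvalues of $e^{A/2}e^Be^{A/2}$. This is the log-majorization form of the Golden–Thompson inequality [16].

**(F3)** There are constants $c_1,p_0$ such that, for every integer $p\ge p_0$, some polynomial $s_p$ of degree at most $p$ satisfies $|e^{-x}-s_p((1+x/p)^{-1})|\le c_1p2^{-p}$ for all $x\ge0$ [12, 13].

**(F4)** For $\kappa\ge1$ and $\xi\in(0,1/2]$, some polynomial $f$ of degree $O(\sqrt\kappa\log(1/\xi))$ satisfies $(1+\xi)^{-1}\le xf(x)\le1$ on $[1/\kappa,1]$. This is the rescaled Chebyshev approximation of $1/x$.

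**(F5)** A standard Gaussian matrix $X$ with $n$ columns and at most $n$ rows satisfies $\mathbb P(\|X\|>3\sqrt n)\le e^{-n/2}$ [17].

**(F6)** Against diagonal losses with independent uniform $\{0,1\}$ entries, every learner has expected regret $\Omega(T\wedge\sqrt{T\ell})$, even with full information. This is the classical lower bound for $n$ experts [18].

### B.2 Proofs of the upper bound

Define $\Phi(Y)=\mathbb E_u\log(u^\top e^{-Y}u)$ for a uniform unit vector $u$. Then $\Phi(0)=0$, and (F1) gives
$$\Phi(Y)\ge-\lambda_{\min}(Y)-\ell.\tag{B.1}$$

**Lemma 1.** Let $Y,E$ be symmetric and let $v=e^{-Y/2}u/\|e^{-Y/2}u\|$. Then
$$-\mathbb E_u\log(v^\top e^{-E}v)\le\Phi(Y)-\Phi(Y+E).$$

*Proof.* Let $M\succ0$ have eigenvalues $e^{a_1},\dots,e^{a_n}$. By rotation invariance,
$$\mathbb E\log(u^\top Mu)=\mathbb E\log\sum_ie^{a_i}\langle u,e_i\rangle^2 .$$
The right side is a symmetric convex function of $a$, so it is monotone under majorization. By (F2),
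$$\Phi(Y+E)\le\mathbb E\log\big(u^\top e^{-Y/2}e^{-E}e^{-Y/2}u\big)=\Phi(Y)+\mathbb E\log(v^\top e^{-E}v).\qquad\square$$

**Lemma 2.** For every unit vector $v_k$ and every loss sequence, the plays (3.3) satisfy
$$\sum_{t\in\mathcal I_k}x_t^\top L_tx_t\le-\frac1\eta\log(v_k^\top e^{-E_k}v_k)+\frac{|\mathcal I_k|}2\big(\eta+\eta^2d^2\big).$$

*Proof.* Drop the index $k$. Put $\Pi=I-vv^\top$, $g_t=\Pi L_tv$ and $\epsilon=\eta d$. Then $\|g_t\|\le1$, $\|z_t\|\le\epsilon$ and $z_t\perp v$. The denominator in (3.3) is at least one and $0\preceq L_t\preceq I$, so
$$x_t^\top L_tx_t\le v^\top L_tv-\langle z_t,g_t\rangle+\epsilon^2/4 .$$
Expanding the square of $\Pi Ev=\eta\sum_tg_t$ gives
$$\eta\sum_t\langle z_t,g_t\rangle=\tfrac12\|\Pi Ev\|^2-\tfrac{\eta^2}2\sum_t\|g_t\|^2.$$
Therefore
$$\eta\sum_tx_t^\top L_tx_t\le v^\top Ev-\tfrac12\|\Pi Ev\|^2+\eta|\mathcal I|\big(\tfrac\eta2+\tfrac{\epsilon^2}4\big).\tag{B.2}$$

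The function $\varphi(s)=\log(v^\top e^{-sE}v)$ is the cumulant generating function of a variable with values in $[-\eta|\mathcal I|,0]$. Hence $\varphi'(0)=-v^\top Ev$, $\varphi''(0)=\|\Pi Ev\|^2$ and $|\varphi'''|\le(\eta|\mathcal I|)^3$. Taylor's theorem gives
$$v^\top Ev-\tfrac12\|\Pi Ev\|^2\le-\varphi(1)+\eta|\mathcal I|\epsilon^2/6 .$$
Substitute this into (B.2) and divide by $\eta$. $\square$

**Proof of Theorem 2.** We have $0\preceq E_k\preceq\eta|\mathcal I_k|I\preceq I$. For every unit vector $v$,
$$v^\top e^{-E_k}v=1-v^\top(I-e^{-E_k})v\ge1/e,$$
and $\|I-e^{-E_k}\|\le\eta|\mathcal I_k|$. Replacing $v_k$ by $v_k^\circ$ in Lemma 2 thus changes its right side by at most $2e|\mathcal I_k|\,\|v_k-v_k^\circ\|$.

Since $d\le D$, all losses up to the end of $\mathcal I_k$ are determined by the environment's randomness and the plays before $\mathcal I_k$. Those plays are determined by the environment's randomness and $u_1,\dots,u_{k-1}$. So $u_k$ is independent of $(Y_k,E_k)$, and Lemma 1 applies conditionally on this pair. It yields
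$$\mathbb E\sum_{t\in\mathcal I_k}x_t^\top L_tx_t\le\frac{\mathbb E[\Phi(Y_k)-\Phi(Y_{k+2})]}\eta+|\mathcal I_k|\Big(\frac{\eta+\eta^2d^2}2+6\,\mathbb E\|v_k-v_k^\circ\|\Big).$$

Let $S_{\rm odd}$ and $S_{\rm even}$ be the total loss matrices of the two accounts. The first terms telescope within each account. By (B.1), their sum is at most
$$\mathbb E\big[\lambda_{\min}(S_{\rm odd})+\lambda_{\min}(S_{\rm even})\big]+\frac{2\ell}\eta\le\mathbb E\,\lambda_{\min}(S_{\rm odd}+S_{\rm even})+\frac{2\ell}\eta.\qquad\square$$

**Lemma 3 (Exponential from an outdated model).** Let $0\preceq A\preceq aI$ be accessible through products. Let $\widehat A$ be known, with $A\preceq\widehat A\preceq A+bI$. Let $\zeta\in(0,1)$, and let $p\ge p_0$ be a positive integer with $c_1p2^{-p}\le\zeta/2$. For any unit vector $u$, one can compute $w$ with $\|w-e^{-A}u\|\le\zeta$ using a fixed number
$$O\Big(p\sqrt{1+b/p}\,\log\frac{2(a+p)}\zeta\Big)$$
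of products with $A$.

*Proof.* Put $B=I+A/p$, $M=I+\widehat A/p$ and $\kappa=1+b/p$. Then $B\preceq M\preceq\kappa B$, so the spectrum of $\bar B=M^{-1/2}BM^{-1/2}$ lies in $[1/\kappa,1]$. Take $f$ from (F4) with $\xi=\zeta/(2(a+p))$, and set
$$G=M^{-1/2}f(\bar B)M^{-1/2}=f(M^{-1}B)M^{-1}.$$
Because $M$ is known, applying $G$ takes $\deg f$ products with $A$. The procedure returns $w=s_p(G)u$, which takes at most $p\deg f$ products.

By (F4), $B\preceq G^{-1}\preceq(1+\xi)B$. The matrix $A'=p(G^{-1}-I)$ therefore satisfies $A\preceq A'\preceq A+(\zeta/2)I$. Since $G=(I+A'/p)^{-1}$, (F3) gives $\|s_p(G)-e^{-A'}\|\le\zeta/2$. Finally,
$$e^{-A}-e^{-A'}=\int_0^1e^{-sA}(A'-A)e^{-(1-s)A'}\,ds$$
has norm at most $\zeta/2$, because $A$ and $A'$ are positive semidefinite. $\square$

**Proof of Proposition 1.** Let $\Gamma=1+\log(9/\rho)$. The training step runs Lemma 3 with
$$A=\tfrac12(Y_k-\gamma_kI),\quad \widehat A=\tfrac12\big(\widehat Y_k+(b-\gamma_k)I\big),\quad a=T+\Gamma,\quad \zeta=\frac{\rho}{10T},$$
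and with $p=\lceil C_0\Lambda\rceil$ for a sufficiently large constant $C_0\ge1$. Since $\eta\le1$, we have $b\le2\eta\tau+2$. Together with $p\ge\ell$, this gives the stated number of products on every run.

Let $\lambda_k=\lambda_{\min}(Y_k)$, with a unit eigenvector $e_k$ chosen as a function of $Y_k$. The vector $u_k$ is independent of $Y_k$. By (F1) and a union bound, with probability at least $1-1/T$ we have $\langle u_k,e_k\rangle^2\ge\rho$ for all $k$. On this event we prove by induction that
$$0\le\lambda_k-\gamma_k\le\Gamma.\tag{B.3}$$

The claim holds for $k=1,2$. Suppose that it holds for $k$. Then (3.1) shows that the hypotheses of Lemma 3 are met when $k\ge3$, while for $k\le2$ the vector $w_k$ is exact. The target $w_k^\circ=e^{-(Y_k-\gamma_kI)/2}u_k$ satisfies
$$\rho\,e^{-(\lambda_k-\gamma_k)}\le\|w_k^\circ\|^2\le e^{-(\lambda_k-\gamma_k)}.$$
In particular, $\|w_k^\circ\|\ge\sqrt{\rho e^{-\Gamma}}\ge\rho/5$, so $\|w_k-w_k^\circ\|\le\|w_k^\circ\|/(2T)$. It follows that
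$$\|v_k-v_k^\circ\|\le\frac1T,\qquad \frac\rho4e^{-(\lambda_k-\gamma_k)}\le\|w_k\|^2\le\frac94e^{-(\lambda_k-\gamma_k)}.$$
By (3.2), $\lambda_k-\log(9/\rho)\le\gamma_{k+2}\le\lambda_k$. Also $\lambda_k\le\lambda_{k+2}\le\lambda_k+1$, because $0\preceq E_k\preceq I$. This proves (B.3) for $k+2$.

Outside the event, $\|v_k-v_k^\circ\|\le2$. Hence $\mathbb E\|v_k-v_k^\circ\|\le3/T$. $\square$

**Proof of Theorem 3.** Since $R\ge\tau/(mD)^2$ and $D$ is an integer, $d\le D$. Since $\tau\le T$ and $R\le T$, we have $d\le2\sqrt{T/R}$. Using $R^2\ge T\ell$,
$$\eta^2d^2\le\frac{4\ell^2T}{R^3}\le\frac{4R}T\le1,\qquad \eta T\le R.$$
Theorem 2 and Proposition 1 now give $\mathfrak R_I\le5R/2$ and $\mathfrak R_{II}\le2R+18$.

For the budget, note that $\eta\tau/\ell=\tau/R\le(md)^2$. Each training step thus takes $O(md\Lambda^2)$ products, spread over $d$ rounds. Reading the model and computing (3.3) add at most $2m+1$ products per round. $\square$

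### B.3 Proofs of the lower bound

**Proof of Proposition 2.** Let $\mathcal F_j$ be generated by the first $j$ answers, and let $\mathcal V_j=\operatorname{span}(q_1,\dots,q_j)$. For $M\succeq0$, let $M/j$ denote its Schur complement on $\mathcal V_j^\perp$:
$$y^\top(M/j)y=\min_{z\in\mathcal V_j}(y+z)^\top M(y+z).$$
Define $W_j=W/j$ and $H_j=(W+\lambda I)/j-W_j$.

**1. Conditional law of $W_j$.** We show by induction, as in [10], that given $\mathcal F_j$ the matrix $W_j$ is standard Wishart on $\mathcal V_j^\perp$ with $n-r-j$ degrees of freedom. This holds for $j=0$.

Assume it for $j$, and split $\mathcal V_j^\perp$ into the line of $q_{j+1}$ and $\mathcal V_{j+1}^\perp$. Write $W_j$ as the Gram matrix of a standard Gaussian matrix, and rotate the rows so that the first column lies on the first axis. This gives
$$W_j=\begin{pmatrix}\alpha_j&\sqrt{\alpha_j}\,g^\top\\ \sqrt{\alpha_j}\,g&gg^\top+W_{j+1}\end{pmatrix}.$$
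Here $\alpha_j\sim\chi^2_{n-r-j}$, $g\sim N(0,I_{n-j-1})$, and $W_{j+1}$ is Wishart with $n-r-j-1$ degrees of freedom. The three are independent given $\mathcal F_j$.

Given $\mathcal F_j$, the answer $Wq_{j+1}$ and the pair $(\alpha_j,g)$ determine each other. This completes the induction. All pivots $\alpha_j$ are positive almost surely, so $Z$ is well defined.

**2. Recursion for $H_j$.** The unobserved block of $W$ cancels in the definition of $H_j$, so $H_j$ is $\mathcal F_j$-measurable. The variational formula gives $H_j\succeq\lambda I$, and $H_0=\lambda I$. In the same splitting, write
$$H_j=\begin{pmatrix}h_j&\beta^\top\\ \beta&H'\end{pmatrix}.$$
Eliminating $q_{j+1}$ from $W_j+H_j$ uses the pivot $\alpha_j+h_j$ and gives
$$H_{j+1}=H'+gg^\top-\frac{(\sqrt{\alpha_j}g+\beta)(\sqrt{\alpha_j}g+\beta)^\top}{\alpha_j+h_j}.\tag{B.4}$$
A determinant is the product of its pivots, so
$$Z=\sum_{j=0}^{Q-1}\log(1+h_j/\alpha_j).$$

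Put $\mu_j=n-r-j-2$ and $\theta_j=\log(1+h_j/\mu_j)$. For $j<Q$, we have $\mu_j\ge n/2$ and $\mathbb E[1/\alpha_j\mid\mathcal F_j]=1/\mu_j$. Both $\log(1+h_j/\alpha_j)$ and $1/(\alpha_j+h_j)$ are concave functions of $1/\alpha_j$. Jensen's inequality gives
$$\mathbb EZ\le\sum_{j<Q}\mathbb E\theta_j,\qquad \mathbb E\Big[\frac1{\alpha_j+h_j}\,\Big|\,\mathcal F_j\Big]\le\frac1{\mu_j+h_j}.\tag{B.5}$$

**3. Drift of the trace.** Take the trace in (B.4) and average over $g$. The result is
$$\operatorname{tr}H_j-h_j+\frac{(n-j-1)h_j-\|\beta\|^2}{\alpha_j+h_j}.$$
Drop the term $-\|\beta\|^2$, and use (B.5) with $n-j-1=\mu_j+r+1$:
$$\mathbb E[\operatorname{tr}H_{j+1}\mid\mathcal F_j]-\operatorname{tr}H_j\le\frac{h_j(r+1-h_j)}{\mu_j+h_j}\le\frac{(r+1)^2}{2\mu_j}-\frac{h_j^2}{2(\mu_j+h_j)}.$$
The inequality $\log(1+s)\le s/\sqrt{1+s}$ for $s\ge0$ gives $h_j^2/(\mu_j+h_j)\ge\mu_j\theta_j^2$. Hence
$$\mathbb E[\operatorname{tr}H_{j+1}\mid\mathcal F_j]-\operatorname{tr}H_j\le\frac{(r+1)^2}{n}-\frac n4\theta_j^2.$$
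The traces are nonnegative, so this also shows inductively that they are integrable.

Sum over $j<Q$, using $\operatorname{tr}H_0=\lambda n$ and $\operatorname{tr}H_Q\ge\lambda(n-Q)$:
$$\sum_{j<Q}\mathbb E\theta_j^2\le4Q\Big(\frac\lambda n+\frac{(r+1)^2}{n^2}\Big).$$
The claim follows from (B.5) and the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 4.**

**1. The environment.** Draw $W$ as in Proposition 2 with $r=K$. Divide the first $KD$ rounds into $K$ blocks of length $D$. Independently choose a uniform round $t_k$ in each block $k$, and let $y_k=x_{t_k}$. Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{y_j:j\le k-2\}$. Throughout block $k$, the loss matrix is
$$L^{(k)}=\frac12\Big(\frac W{9n}+P_k\Big).$$
All later losses are zero. This environment has reaction time $D$.

The losses are admissible on the event $\mathcal E=\{\|W\|\le9n\}$, which has probability at least $3/4$ by (F5). Outside $\mathcal E$, the actual environment uses zero losses and the regret is zero. For the analysis, we run the process above for every $W$. On inadmissible transcripts, we extend the learner arbitrarily within its budget. The two processes agree on $\mathcal E$.

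The kernel of $W$ has dimension at least $K$, so it contains a unit vector orthogonal to every $y_j$ with $j\le K-2$. This vector has total loss zero. Moreover, $t_k$ is independent of $W$, $L^{(k)}$ and the plays in block $k$, taken together. Therefore
$$\mathbb E\,\mathfrak R=D\sum_{k=1}^K\mathbb E\big[\mathbf 1_{\mathcal E}\,y_k^\top L^{(k)}y_k\big].\tag{B.6}$$

**2. Reduction to queries of $W$.** Condition on the learner's randomness and on all $t_k$. A simulator knows every projector used so far. It can thus compute all of $L_1q,\dots,L_tq$ from the single product $Wq$. After round $KD$, let it also query $y_1,\dots,y_K$.

By Gram–Schmidt and padding, we may assume that the simulator makes exactly $Q=2mDK$ orthonormal queries, whose span contains every $y_k$. We have $Q+r+1\le4mDK\le n/2$. Proposition 2 with $\lambda=n/(64mD)^2$ gives
$$\mathbb EZ\le\frac K{16}+\frac{8mDK^2}{n}\le\frac K8.\tag{B.7}$$

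**3. Few blocks are good.** Call block $k$ good if $\|P_ky_k\|^2\le1/2$ and $y_k^\top Wy_k\le\lambda/8$. Fix a parity, and let $F$ have as columns the $s$ vectors $y_k$ from the good blocks of that parity, in order.

The predecessors of the column $y_k$ lie in the range of $P_k$. Its squared distance from their span is therefore at least $1/2$, so $\det(F^\top F)\ge2^{-s}$. Hadamard's inequality gives $\det(F^\top WF)\le(\lambda/8)^s$.

Let $\omega_1\le\dots\le\omega_s$ be the eigenvalues of $W$ compressed to the range of $F$. Their product is the ratio of these two determinants, which is at most $(\lambda/4)^s$. By Cauchy interlacing, the $i$-th smallest eigenvalue of $V^\top WV$ is at most $\omega_i$. Hence
$$Z\ge\sum_{i=1}^s\log(1+\lambda/\omega_i)\ge s\log4\ge s.$$
Over both parities, there are at most $2Z$ good blocks. By (B.7), their expected number is at most $K/4$.

**4. Conclusion.** The expectation of $\mathbf 1_{\mathcal E}$ times the number of bad blocks is at least $3K/4-K/4=K/2$. In a bad block,
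$$y_k^\top L^{(k)}y_k\ge\frac14\wedge\frac\lambda{144n}\ge\frac{2^{-20}}{(mD)^2}.$$
Substituting into (B.6) proves the theorem. $\square$

**Remark 1.** Theorem 4 also covers learners that play density matrices, as in [3]. The environment draws $y_k$ from the eigendecomposition of the matrix played in round $t_k$, with the eigenvalues as probabilities. Equation (B.6) still holds, and the rest of the proof is unchanged.

### B.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The regret never exceeds $T$, which gives the upper bound when $R>T/4$. Otherwise, apply Theorem 3 and note that $R\ge1$.

For the lower bound, let $K=\lfloor\tau/(128D)\rfloor$. If $K\ge1$, Theorem 4 applies with $KD\ge\tau/256$ and gives $\mathfrak R^*(m)\ge2^{-29}\tau/(mD)^2$. If $K=0$, then $\tau/(mD)^2<128$, and (F6) gives the same bound with another universal constant. Combining this bound with (F6) yields $\mathfrak R^*(m)=\Omega(T\wedge R)$. $\square$

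**Proof of Corollary 1.** We have
$$\frac{\tau}{(mD)^2}=\frac{T}{m^2D^2}\wedge\frac{n}{m^3D^2}\le T\wedge R .$$
At $m=\lceil m^\star\rceil$, the left side is at most $\sqrt{T\ell}$, so Theorem 1 gives the upper bound. Conversely, suppose that $\mathfrak R^*(m)\le A\sqrt{T\ell}$. Then one of the two fractions in the minimum is at most $(A/c)\sqrt{T\ell}$. Solving for $m$ and using $m\ge1$ gives $m=\Omega(m^\star/\sqrt A)$. $\square$
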